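# AT HOW MANY POINTS MUST ONE PAY FOR ADAPTATION?

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05; Secondary 62G20, 28A78.

*Key words and phrases.* Pointwise adaptive estimation, payment for adaptation, exceptional set, Hausdorff dimension, sparse detection.

**Abstract.** A Hölder function of unknown smoothness is observed in Gaussian white noise. Adaptation costs a logarithmic factor at each fixed point, and nothing in an integral norm. We ask at how many points one and the same function can force a given payment.

We find the exact answer in two senses: the exponent of the Lebesgue measure of this set at a given noise level, and its Hausdorff dimension for a fixed function.

For all payments between the iterated logarithm and the logarithm, the dimension is $1/2$. On the scale of the iterated logarithm it decreases from $1$ to $1/2$ along an explicit hyperbola. On the logarithmic scale it follows the detection boundary for sparse normal mixtures, until the Lepski–Spokoiny constant is reached and the set disappears.

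One estimator attains all these bounds. It is a bandwidth selection rule whose range of adaptation is itself estimated from the data.

## 1. Introduction

Let $\varepsilon$ be the noise level. A function of known smoothness $\beta$ can be estimated at a point with accuracy $\varepsilon^{2\beta/(2\beta+1)}$. When $\beta$ is unknown, $\varepsilon^2$ has to be multiplied by a factor of order $\ln(1/\varepsilon)$; see Lepski (1990) and Brown and Low (1996). Lepski and Spokoiny (1997) call this loss the payment for adaptation and compute its exact constant for Hölder classes with $\beta\le2$. Exact constants for other scales are due to Tsybakov (1998) and Klemelä and Tsybakov (2001).

No payment is needed for an integrated loss (Lepski, 1991). Moreover, one estimator can have both the best integrated rate and the best adaptive rate at every point; see Lepski, Mammen and Spokoiny (1997) and Cai (1999).

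These facts are compatible because the least favourable function in the pointwise problem is a single bump, which moves with the point. Every point is expensive for some function, but no function makes all points expensive. This raises the following question. *How large is the set of points at which a single function forces the payment, or a prescribed part of it?*

The closest results we know concern other criteria. Cai and Low (2005) average the risk over a shrinking neighbourhood of a given point. Cai, Low and Zhao (2007) compare the integrated risk with the risk at the worst point. Cai, Low and Ma (2014) control the set of points that a confidence band fails to cover. For our question, the integrated bounds and Markov's inequality show that the set has measure at most a negative power of $\ln(1/\varepsilon)$. This says nothing about its dimension.

We show that the set can be made polynomially small, and we determine the best exponent for every size of the payment. For example, the payment $(\ln\ln(1/\varepsilon))^2$ suffices outside a set of Hausdorff dimension $1/2$. No payment of order $o(\ln(1/\varepsilon))$ allows a smaller dimension.

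The construction starts from a feature of the Lepski–Spokoiny bound. Their payment at bandwidth $h$ is $p\ln(h^*/h)$, where $p$ is the power of the loss and $h^*$ is the largest bandwidth that the statistician considers possible. If a function is rough at many points, the data may exclude large bandwidths even though none of these points can be located. The payment then falls everywhere. If it is rough at few points, it is paid only at those points.

Several tools are borrowed. The curve that appears on the logarithmic scale is the detection boundary of Ingster (1997) and Donoho and Jin (2004). Our null hypotheses are neighbourhoods of zero, as in tolerant testing (Ingster, 2001; Kania, Manole, Wasserman and Balakrishnan, 2025). We obtain a confidence bound by minimizing a functional over a band, following Donoho (1988) and Cai, Jin and Low (2007). Priors with matching moments come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The construction of a fixed least favourable function is in the spirit of limsup random fractals (Khoshnevisan, Peres and Xiao, 2000).

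Section 2 states the problem and the results. Section 3 describes the estimator, and Section 4 discusses what is left open. The proofs are in Section 5.

## 2. Size of the Exceptional Set

**2.1. Model.** To avoid boundary effects we work on the circle $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure denoted by $\operatorname{mes}$. We observe
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbb T .$$
Write $\beta=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. For a function $g$ on $\mathbb R$ put
$$[g]_\beta=\sup_{s\ne t}\frac{|g^{(m)}(s)-g^{(m)}(t)|}{|s-t|^\alpha}.$$
The class $\Sigma(\beta,L)$ consists of the $1$-periodic $f$ with $[f]_\beta\le L$. The symbol $\|\cdot\|$ denotes the $L_2$-norm.

Fix $p\ge1$ and $0<\beta_*<\beta^*$. An estimator $T=(T_\varepsilon(t))$ is jointly measurable in $t$ and the data. Its risk at $t$ is
$$R_\varepsilon(T,f,t)=\big(E_f|T_\varepsilon(t)-f(t)|^p\big)^{1/p}.$$
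All limits are taken as $\varepsilon\to0$. We use the notation
$$\ell=\ln\frac1\varepsilon,\qquad h_\beta=\varepsilon^{2/(2\beta+1)},\qquad \varphi_\beta=h_\beta^\beta=\frac{\varepsilon}{\sqrt{h_\beta}},\qquad h^*=h_{\beta^*}.$$
Thus $h_\beta$ and $\varphi_\beta$ are the non-adaptive bandwidth and rate.

**2.2. Payment. Exceptional sets.** Let
$$v_\beta=\sup\{g(0):\ [g]_\beta\le1,\ \|g\|\le1\}$$
be the value of the optimal recovery problem on $\mathbb R$. The accuracy corresponding to a *payment* $\lambda=\lambda_\varepsilon\ge1$ is
$$\rho(\lambda)=v_\beta L^{1/(2\beta+1)}(\varepsilon^2\lambda)^{\beta/(2\beta+1)}.$$
A bounded payment gives the non-adaptive rate. The bound of Lepski and Spokoiny (1997, Theorems 3.3 and 3.4) is $\rho(\lambda^*)$, where
$$\lambda^*=p\ln\frac{h^*}{h_\beta}=2r^*\ln\frac1{h_\beta},\qquad r^*=\frac{p(\beta^*-\beta)}{2\beta^*+1}.$$

**Definition 2.1.** Given $\beta$, $L$ and $\lambda$, the *exceptional sets* of $T$ at $f\in\Sigma(\beta,L)$ are
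$$\mathcal E_\varepsilon(T,f)=\{t:\ R_\varepsilon(T,f,t)>\rho(\lambda_\varepsilon)\},$$
$$\mathcal E(T,f)=\{t:\ t\in\mathcal E_\varepsilon(T,f)\text{ for arbitrarily small }\varepsilon\}.$$

An estimator tuned to one value of $\beta$ pays nothing on that class. A lower bound therefore needs some requirement of adaptivity, and we use a weak one.

**Definition 2.2.** An estimator $T$ is *adaptive in measure* if there is $\Lambda_\varepsilon=\ell^{o(1)}$ such that, for every $L>0$,
$$\sup_{\beta\in[\beta_*,\beta^*]}\ \sup_{f\in\Sigma(\beta,L)}\operatorname{mes}\{t:\ R_\varepsilon(T,f,t)>\Lambda_\varepsilon\varphi_\beta\}\to0 .$$

By Markov's inequality, this holds whenever the $L_p$-risk of $T$ is $O(\varphi_\beta)$ on $\Sigma(\beta,L)$, uniformly in $\beta$, for each $L$.

We distinguish two types of payment:

- type $A_\kappa$, $0\le\kappa\le\infty$: $\ \lambda/\ln\ell\to\kappa$ and $\lambda=o(\ell)$;
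- type $B_r$, $0<r<\infty$: $\ \lambda/(2\ln(1/h_\beta))\to r$.

Define
$$D=D(\lambda)=\begin{cases}\dfrac12+\dfrac{p}{2\,(p+(2\beta+1)\kappa)}&\text{for }A_\kappa,\\[2mm] \dfrac12-r&\text{for }B_r,\ r\le\frac14,\\[2mm] (1-\sqrt r)_+^2&\text{for }B_r,\ r>\frac14 .\end{cases}$$
In particular, $D=1$ for $A_0$ and $D=1/2$ for $A_\infty$.

**2.3. Main Results. 1. Exact exponents.** The estimator $\hat f$ is constructed in Section 3. It uses $p$ and $\beta^*$, but not $\beta$, $L$ or $\lambda$. We write $\dim$ for the Hausdorff dimension, with $\dim\emptyset=0$.

**Theorem 2.1.** *The estimator $\hat f$ is adaptive in measure. Let $\beta\in[\beta_*,\beta^*)$ not be an even integer, let $L>0$, and let $\lambda$ be of type $A_\kappa$ or $B_r$. Then*
$$\sup_{f\in\Sigma(\beta,L)}\operatorname{mes}\mathcal E_\varepsilon(\hat f,f)\le h_\beta^{\,1-D+o(1)},\qquad \sup_{f\in\Sigma(\beta,L)}\dim\mathcal E(\hat f,f)\le D .$$
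*For type $B_r$ with $r>r^*$ and small $\varepsilon$, the set $\mathcal E_\varepsilon(\hat f,f)$ is empty for all $f\in\Sigma(\beta,L)$.*

None of these exponents can be improved, even by an estimator designed for one particular payment.

**Theorem 2.2.** *Let $T$ be adaptive in measure, $\beta\in[\beta_*,\beta^*)$ and $L>0$. Let $\lambda$ be of type $A_\kappa$, or of type $B_r$ with $r<r^*$. Then*
$$\sup_{f\in\Sigma(\beta,L)}\operatorname{mes}\mathcal E_\varepsilon(T,f)\ge h_\beta^{\,1-D+o(1)},\qquad \sup_{f\in\Sigma(\beta,L)}\dim\mathcal E(T,f)\ge D .$$

*Remark 2.1.* The circle contains $N=1/h_\beta$ windows of the optimal width. In the worst case, the payment exceeds $\lambda$ on a set as large as $N^{D+o(1)}$ of them. In the whole zone $\ln\ln N\ll\lambda\ll\ln N$ this number is $N^{1/2+o(1)}$, whatever the smoothness and the loss.

*Remark 2.2.* Take $p=2$, $\beta=1$ and $\beta^*=2$. The payment $\kappa\ln\ln(1/\varepsilon)$ is exceeded on a set of dimension $\frac12+\frac1{2+3\kappa}$. Here $r^*=2/5$. As the payment rises to the Lepski–Spokoiny value, the dimension decreases to $(1-\sqrt{2/5})^2\approx0.135$. Beyond this value the set is empty. For the quadratic loss such a jump always occurs, because $r^*<1$.

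**2.4. Main Results. 2. Bounded payment.** By Theorem 2.2, no bound below $1$ holds for the dimension when the payment is bounded. Nevertheless the exceptional set can be made null. This is achieved by a simplified version $\check f$ of our estimator.

**Theorem 2.3.** *For every $L>0$ there are $C,c>0$ such that, for small $\varepsilon$, all $\beta\in[\beta_*,\beta^*]$ and all $f\in\Sigma(\beta,L)$,*
$$\sup_tR_\varepsilon(\check f,f,t)\le C(\varepsilon^2\ell)^{\beta/(2\beta+1)},\qquad \operatorname{mes}\{t:\ R_\varepsilon(\check f,f,t)>C\varphi_\beta\}\le e^{-c\sqrt\ell}.$$
*Moreover, for each such $f$, $\ \limsup_{\varepsilon\to0}R_\varepsilon(\check f,f,t)/\varphi_\beta\le C$ at almost every $t$.*

## 3. Estimation Procedure

**3.1. Kernels.** Let $q$ be the largest integer smaller than $\beta^*$. Let $\mathcal K$ be the set of $K\in L_2$ supported in $[-1,1]$ with $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k\le q$.

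Fix $K_0\in\mathcal K$ and put $K_1(u)=2K_0(2u)$. Let $K_2,K_3,\dots$ be a dense sequence in $\mathcal K\setminus\{K_0\}$. We take all these kernels piecewise polynomial, so that the processes below have continuous versions. Set
$$\tilde f_{i,h}(t)=\frac1h\int K_i\Big(\frac{s-t}h\Big)dX(s),\qquad f_{i,h}(t)=E_f\tilde f_{i,h}(t).$$
For $i\ge1$ consider the standardized differences
$$Z_{i,h}(t)=\frac{\sqrt h\,\big(\tilde f_{i,h}(t)-\tilde f_{0,h}(t)\big)}{\varepsilon\|K_i-K_0\|}=\theta_{i,h}(t)+\xi_{i,h}(t).$$
Here $\theta_{i,h}(t)$ is the mean and $\xi_{i,h}(t)$ is standard normal. We use these statistics for $1\le i\le n$, with $n$ specified below, and for $h$ in the grid
$$\mathcal H=\{2^{-j}:\ \varepsilon^2\le2^{-j}\le h^*\}.$$

**3.2. Range of adaptation.** Put
$$N_{i,h}(z)=\operatorname{mes}\{t:\ |Z_{i,h}(t)|>z\}.$$
For a probability measure $\nu$ on $\mathbb R$ and a standard normal $\xi$, put
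$$F_\nu(z)=\int P(|\theta+\xi|>z)\,\nu(d\theta).$$
Let $\hat\delta_{i,h}$ be the smallest $\delta\in[0,1]$ for which some $\nu$ supported in $[-\delta,\delta]$ satisfies
$$\sup_{z\ge0}\Big|\sqrt{N_{i,h}(z)}-\sqrt{F_\nu(z)}\Big|\le\ell\sqrt h. \tag{3.1}$$
If there is no such $\delta$, put $\hat\delta_{i,h}=1$. The minimum is attained by weak compactness.

The number $\hat\delta_{i,h}$ is a lower confidence bound for $\sup_t|\theta_{i,h}(t)|$. On $\Sigma(\beta,L)$ this supremum is at most of order $(h/h_\beta)^{\beta+1/2}$. This suggests the following upper estimate of $\ln(h_\beta/h)$:
$$\hat a_{i,h}=\min\Big\{\ln\frac{h^*}h,\ \ \frac{\ln(1/h)}{\ell}\,\ln\frac1{\hat\delta_{i,h}}\Big\}.$$
The first entry of the minimum is the one used by Lepski and Spokoiny. Our thresholds are
$$\hat\tau_{i,h}=\tau(\hat a_{i,h}),\qquad \tau(a)=\sqrt{pa}+a^{1/4}.$$

**3.3. Bandwidth selector.** Define
$$\hat h(t)=\min\{h\in\mathcal H:\ |Z_{i,h}(t)|>\hat\tau_{i,h}\text{ for some }1\le i\le n\},$$
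with $\hat h(t)=\max\mathcal H$ if this set is empty. The estimator is
$$\frac1n\sum_{j=1}^n\tilde f_{0,\,2^{-j}\hat h(t)}(t).$$
We obtain $\check f$ by taking $n=1$. We obtain $\hat f$ by taking $n=n_\varepsilon\to\infty$ with $n=o(\ln\ln\ell)$. The additional kernels and the averaging are needed only for exact constants.

## 4. Further Developments

**4.1. Even integer smoothness.** The exclusion of even $\beta$ in Theorem 2.1 comes only from Lemma 5.1(a). If the kernel $K_1$ is used instead of that lemma, the same proof works for every $\beta$, with $\rho$ multiplied by a constant. Type $A_\infty$ is not affected by constants, so the value $1/2$ is exact for all $\beta\in[\beta_*,\beta^*)$. We do not determine the two transition curves for even $\beta$, or the behaviour at $r=r^*$.

**4.2. Inhomogeneous smoothness.** Our thresholds are common to the whole circle. Roughness in one region can therefore lower the threshold in another, where the function is much smoother. This is harmless on Hölder classes. We do not claim that $\hat f$ attains the accuracy of the local "ideal" bandwidth of Lepski and Spokoiny. The size of the exceptional set under that additional requirement is left open.

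## 5. Proofs

In Sections 5.2–5.4, the constants $C$ depend only on $p,\beta_*,\beta^*,L$ and $K_0$. All statements are for sufficiently small $\varepsilon$.

**5.1. Approximation and optimal recovery.** For a compactly supported $K\in L_2$ put
$$b_\beta(K)=\sup\Big\{\Big|\int Kg-g(0)\Big|:\ [g]_\beta\le1\Big\}.$$
Let $\beta\le\beta^*$. For $K,K'\in\mathcal K$, Taylor's formula gives
$$b_\beta(K)\le\sqrt2\|K\|,\qquad |b_\beta(K)-b_\beta(K')|\le\sqrt2\|K-K'\|.$$
For $f\in\Sigma(\beta,L)$ it also gives
$$|f_{i,h}-f|\le b_\beta(K_i)Lh^\beta,\qquad |\theta_{i,h}|\le\sqrt2\,L\,(h/h_\beta)^{\beta+1/2}. \tag{5.1}$$
The function
$$w_{i,h}=\frac{f_{i,h}-f_{0,h}}{\|K_i-K_0\|}=\frac{\varepsilon}{\sqrt h}\,\theta_{i,h}$$
does not depend on $\varepsilon$. The $m$-th derivative of $f(t+\cdot)-f(s+\cdot)$ is bounded by $L|t-s|^\alpha$, and therefore
$$|w_{i,h}(t)-w_{i,h}(s)|\le\sqrt2\,Lh^\beta\,(|t-s|/h)^\alpha. \tag{5.2}$$

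The next lemma is a version of the duality of optimal recovery (Donoho, 1994), with the side conditions that we need.

**Lemma 5.1.** *Let $\beta\le\beta^*$ and $\gamma>0$.*

*(a) If $\beta$ is not an even integer, there is a compactly supported $K$ with $\int K=1$, with vanishing moments of orders $1,\dots,q$, and with $b_\beta(K)+\|K\|\le v_\beta+\gamma$.*

*(b) There is a compactly supported $g\in C^\infty$ with $[g]_\beta\le1$, $\|g\|=1$ and $g(0)\ge v_\beta-\gamma$, such that $g^{(m+1)}=0$ near $0$.*

*Proof.* (a) On any unit interval $J$, the functions $g,\dots,g^{(m)}$ are bounded by a constant times $[g]_\beta+\|g\|_{L_2(J)}$. This follows from Taylor's formula and the equivalence of norms on polynomials. Hence, by the Arzelà–Ascoli theorem, the finite numbers
$$v(A)=\sup\{g(0):\ [g]_\beta\le1,\ \|g\|_{L_2[-A,A]}\le1\}$$
decrease to $v_\beta$ as $A\to\infty$.

We have $|g(0)|\le v(A)\max\{[g]_\beta,\|g\|_{L_2[-A,A]}\}$. Apply the Hahn–Banach theorem in the product of the two corresponding spaces. It gives $g(0)=\Phi(g)+\int Kg$, where $K\in L_2[-A,A]$, $|\Phi(g)|\le b\,[g]_\beta$ and $b+\|K\|\le v(A)$. Thus $b_\beta(K)+\|K\|\le v(A)$. In particular, $\int Kg=g(0)$ for polynomials $g$ of degree at most $m$.

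Symmetrization removes the odd moments of $K$ and increases neither $b_\beta(K)$ nor $\|K\|$. Now let $k$ be even, $m<k\le q$. By assumption $k>\beta$. Take a bounded $\psi$ on $[-1,1]$ with $\int u^j\psi=\mathbf 1(j=k)$ for $0\le j\le q$, and subtract from $K$ the function
$$\Big(\int u^kK\Big)B^{-k-1}\psi(\cdot/B).$$
This removes the $k$-th moment and keeps the other moments up to order $q$. It changes $\|K\|$ by $O(B^{-k-1/2})$ and $b_\beta(K)$ by $O(B^{\beta-k})$. It remains to take $A$, and then $B$, large.

(b) Start with a nearly extremal $g$ and mollify it. The constraints are preserved, and all derivatives now tend to zero at infinity. Let $\chi\in C^\infty$ satisfy $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Multiplication by $\chi(\cdot/B)$, with $B$ large, makes the support compact and changes $[g]_\beta$ arbitrarily little.

For small $\delta$, define $G$ by $G^{(m+1)}=\chi(\cdot/\delta)g^{(m+1)}$ and $G(0)=\dots=G^{(m)}(0)=0$. The derivatives of $\chi G$ up to order $m$ are $O(\delta)$, and
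$$(g-\chi G)^{(m+1)}=(1-\chi(\cdot/\delta))\,g^{(m+1)}+O(\delta).$$
The left side vanishes on $[-\delta,\delta]$. If $\alpha<1$, then $[\chi G]_\beta=O(\delta^{1-\alpha})$. If $\alpha=1$, the display gives $[g-\chi G]_\beta\le[g]_\beta+O(\delta)$.

Replace $g$ by $g-\chi G$, and divide by a number close to $1$ to restore both constraints. Finally pass to $c^\beta g(\cdot/c)$, with $c\ge1$ chosen to make the $L_2$-norm equal to $1$. □

**5.2. Properties of the thresholds.** Let $\nu_{i,h}$ be the law of $\theta_{i,h}(t)$ when $t$ is uniform on $\mathbb T$. Let $\Omega$ be the event that (3.1) holds with $\nu=\nu_{i,h}$ for all $i\le n$ and $h\in\mathcal H$. On $\Omega$,
$$\hat\delta_{i,h}\le\sup_t|\theta_{i,h}(t)|. \tag{5.3}$$

**Lemma 5.2.** *There is $c>0$ such that $P_f(\Omega^c)\le e^{-c\ell^2}$ for all $f$.*

*Proof.* Fix $i,h,z$. Write $N=N_{i,h}(z)$ and $F=EN=F_{\nu_{i,h}}(z)$. Cut $\mathbb T$ into $1/h$ equal arcs, and let $Y_j\in[0,1]$ be the fraction of the $j$-th arc on which $|Z_{i,h}|>z$. Then $N=h\sum Y_j$.

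The $Y_j$ with $j$ in one residue class modulo $4$ are independent, and their variances sum to at most $F/h$. By Bernstein's inequality, with probability at least $1-8e^{-u}$,
$$|N-F|\le4\sqrt{2uhF}+4uh .$$
Considering separately $F\ge uh$ and $F<uh$, we get $|\sqrt N-\sqrt F|\le10\sqrt{uh}$.

Take $u=\ell^2/400$. Use this bound at $O(h^{-1/2})$ values of $z$ that cut $[0,\infty)$ into intervals on which $\sqrt F$ changes by at most $\sqrt h$. Monotonicity in $z$ then gives (3.1). The union bound involves $O(n\ell/\varepsilon)$ events. □

The next lemma is deterministic. It bounds the mass that a mixing law can hide far from zero.

**Lemma 5.3.** *Let $\nu,\nu'$ be probability measures, with $\nu'$ supported in $[-\delta,\delta]$, $\delta\le1$. Suppose that $\sup_z|\sqrt{F_\nu(z)}-\sqrt{F_{\nu'}(z)}|\le\omega$. Then for every integer $k\ge1$,*
$$\nu(|\theta|\ge1)\le(2\delta^2)^k+3\omega(16k)^k. \tag{5.4}$$
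*Moreover, there is $C_k$, depending only on $k$, such that for $x\ge1$ and $z\ge C_k$,*
$$\nu(|\theta|\ge x)\,P(|x+\xi|>z)\le C_k\big(\delta^{2k}+\omega z^ke^{-z^2/4}+\omega^2\big). \tag{5.5}$$

*Proof.* We have $|F_\nu-F_{\nu'}|\le2\omega$. Hence, if an even function $\chi$ has total variation $V$ on $[0,\infty)$,
$$\Big|\int E\chi(\theta+\xi)\,(\nu-\nu')(d\theta)\Big|\le2\omega V. \tag{5.6}$$

For $0\le a\le1/4$ one has $e^{-a\theta^2}=E\chi_a(\theta+\xi)$, where
$$\chi_a(y)=(1-2a)^{-1/2}e^{-ay^2/(1-2a)}$$
has variation at most $\sqrt2$ on $[0,\infty)$. By the binomial formula, the function
$$G(\theta)=\big(1-e^{-\theta^2/(4k)}\big)^k$$
equals $E\chi(\theta+\xi)$ for some even $\chi$ with $V\le2^k\sqrt2$. This $G$ is nonnegative, at least $(8k)^{-k}$ for $|\theta|\ge1$, and at most $(\delta^2/4k)^k$ for $|\theta|\le\delta$. Now (5.6) gives (5.4).

To prove (5.5), put $Q(\theta)=P(|\theta+\xi|>z)$ and $M_j=E\,\xi^{2j}\mathbf 1(|\xi|>z)$. Note that $M_{j+1}\ge z^2M_j$. For any bounded even function $u$,
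$$Eu(\theta+\xi)=e^{-\theta^2/2}\sum_{j\ge0}\frac{\theta^{2j}}{(2j)!}\,E\,u(\xi)\xi^{2j}. \tag{5.7}$$
Let $Q_+$ be the part of this expansion of $Q$ with $j\ge k$. Since $M_j\le(2j)!/(2^jj!)$, we have $Q_+\le\delta^{2k}$ on $[-\delta,\delta]$. Since $\cosh\theta\le e^{\theta^2/2}$, we have $Q-Q_+\le M_{k-1}$ everywhere. If $|\theta|\ge1$ and $z^2\ge2(2k)!$, the term $j=k$ exceeds the sum of the preceding terms, so $Q_+\ge Q/2$.

Choose even polynomials $\psi_0,\dots,\psi_{k-1}$, restricted to $[-1,1]$, with $E\psi_i(\xi)\xi^{2j}=\mathbf 1(i=j)$ for $i,j<k$. Put
$$\chi=\sum_{i<k}M_i\psi_i,\qquad G(\theta)=Q(\theta)-E\chi(\theta+\xi).$$
The supremum and the variation of $\chi$ are $O(M_{k-1})$, with constants depending on $k$ only. In the expansion (5.7) of $G$, the terms with $j<k$ vanish. For $j\ge k$ and large $z$,
$$|E\chi(\xi)\xi^{2j}|\le\sup|\chi|\le M_j/2 .$$
Therefore $Q_+/2\le G\le3Q_+/2$. In particular $G\ge0$, and $G(\theta)\ge Q(x)/4$ for $|\theta|\ge x$. By (5.6),
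$$\tfrac14\,\nu(|\theta|\ge x)\,Q(x)\le\int G\,d\nu\le\tfrac32\delta^{2k}+|F_\nu(z)-F_{\nu'}(z)|+O(\omega M_{k-1}).$$
Finally,
$$|F_\nu(z)-F_{\nu'}(z)|\le\omega^2+2\omega\sqrt{M_{k-1}+\delta^{2k}},$$
and $M_{k-1}=O(z^{2k}e^{-z^2/2})$. This proves (5.5). □

We can now show that a mean which is large on a large set produces a small threshold. For a number $x$ and a function $\eta$, consider the implication
$$\operatorname{mes}\{t:|\theta_{i,h}(t)|>x\}>\eta(h)\quad\Longrightarrow\quad\hat\tau_{i,h}\le x\ \text{ on }\Omega. \tag{5.8}$$

**Lemma 5.4.** *The implication (5.8) holds for all $f$ and all $i\le n$ in each of the following cases.*

*(a) $x=\tau(3)$, $\eta(h)=\exp(-\sqrt{\ln(1/h)})$ and $h\in\mathcal H$.*

*(b) $x=\sqrt\lambda$, $\eta(h)=h^y$ and $h\in\mathcal H\cap[h_\beta,\ell^3h_\beta]$. Here $\lambda$ is of type $A_\kappa$ with $\kappa>0$ or of type $B_r$, and $0<y<1-D(\lambda)$.*

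*Proof.* If $\hat\delta_{i,h}\le\delta<1$ at some point of $\Omega$, then Lemma 5.3 applies with $\nu=\nu_{i,h}$ and $\omega=2\ell\sqrt h$. Note also that $2\ell/(2\beta^*+1)\le\ln(1/h)\le2\ell$ on $\mathcal H$. Assume the left side of (5.8).

(a) Take $k=\lceil\sqrt{\ln(1/h)}\rceil$. If $\hat\delta_{i,h}\le1/4$, then (5.4) gives $e^{-k}\le8^{-k}+h^{1/3}$, which is false. Hence $\hat a_{i,h}\le2\ln4<3$.

(b) Here $\ln(1/h)\sim2\ell/(2\beta+1)$, uniformly in $h$.

*Type $A_\kappa$.* We have
$$1-D=\frac{b_0}{2b_0+1},\qquad b_0=\frac{(2\beta+1)\kappa}{2p}, \tag{5.9}$$
with the obvious meaning for $\kappa=\infty$. Choose $0<b<b_0$ with $y<b/(2b+1)$, and take
$$k=\Big\lceil\frac{\ln(1/h)}{2(2b+1)\ln\ell}\Big\rceil .$$
For $\delta=\ell^{-b}$, both terms on the right of (5.4) are $h^{b/(2b+1)+o(1)}=o(h^y)$. Hence $\hat\delta_{i,h}>\ell^{-b}$, and
$$\hat\tau_{i,h}^2\le\Big(\frac{2pb}{2\beta+1}+o(1)\Big)\ln\ell<\lambda .$$

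*Type $B_r$.* Take $\delta=h^{r/(2p)}$, a fixed $k\ge p/r$, and $z^2=2u\ln(1/h)$ with $u=\min(4r,1)$. Then $P(|x+\xi|>z)\ge h^{(\sqrt u-\sqrt r)_+^2+o(1)}$. If $\hat\delta_{i,h}\le\delta$, then (5.5) gives
$$h^y\le h^{(1+u)/2-(\sqrt u-\sqrt r)_+^2+o(1)}=h^{1-D+o(1)},$$
which is false. Hence $\hat a_{i,h}\le(r/p)\ln(1/h)$, and $\hat\tau_{i,h}^2\le(r+o(1))\ln(1/h)<\lambda$. □

**5.3. Risk at a point.** The next bound holds for both estimators of Section 3.3. We denote the risk at $t$ by $R(t)$.

**Lemma 5.5.** *Let $\beta\in[\beta_*,\beta^*]$, $f\in\Sigma(\beta,L)$, $1\le i\le n$ and $x\ge1$. Let $h_0\ge h_\beta$ be a power of $2$. Suppose that on $\Omega$*
$$\min\{|\theta_{j,h}(t)|,\hat\tau_{j,h}\}\le x\qquad\text{for }j\in\{1,i\},\ h\in\mathcal H\cap[h_0,\ell h_0]. \tag{5.10}$$
*Then*
$$R(t)\le b_\beta(K_i)Lh_0^\beta+(\|K_i\|+C)(x+C)\frac{\varepsilon}{\sqrt{h_0}}+\frac{Ch_0^\beta}n+C2^n\varphi_\beta .$$

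*Proof.* We omit the argument $t$. The error equals
$$\frac1n\sum_{j=1}^n(f_{0,2^{-j}\hat h}-f)+\zeta_{\hat h}.$$
For each fixed $h$, the variable $\zeta_h$ is centered normal, with standard deviation at most $C2^{n/2}\varepsilon/\sqrt h$. By Lemma 5.2 and the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ to the risk is smaller than any power of $\varepsilon$.

*Stochastic term.* The sum of $E|\zeta_h|^p$ over $h\ge h_\beta/2$ is at most $C(2^{n/2}\varphi_\beta)^p$.

Let $h<h_\beta/2$ and put $a=\ln(h_\beta/h)$. Then $h\ne\max\mathcal H$, so $\hat h=h$ implies $|Z_{j,h}|>\hat\tau_{j,h}$ for some $j\le n$. We have $\ln(h^*/h)\ge a$ and $\ln(1/h)/\ell\ge(\beta+1/2)^{-1}$. By (5.1) and (5.3), it follows that $\hat a_{j,h}\ge a-C$ on $\Omega$. Also $|\theta_{j,h}|\le C$, and $\tau$ is increasing and subadditive. Hence
$$\{\hat h=h\}\cap\Omega\subset\bigcup_{j\le n}\{|\xi_{j,h}|>\tau(a)-C\}.$$
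Each event on the right has probability at most $C\exp(-pa/2-a^{3/4}/2)$.

For a standard normal $\xi$ and any event $A$ with $P(A)\le Ce^{-u}$, $u\ge0$, splitting at $\xi^2=4u$ gives $E|\xi|^p\mathbf 1_A\le C(1+u)^{p/2}e^{-u}$. Since $\varepsilon/\sqrt h=\varphi_\beta e^{a/2}$, we obtain
$$E|\zeta_h|^p\mathbf 1(\hat h=h,\ \Omega)\le Cn\,(2^{n/2}\varphi_\beta)^p(1+a)^{p/2}e^{-a^{3/4}/2}.$$
The values of $a$ form an arithmetic progression with step $\ln2$. Summing, we see that the stochastic term contributes at most $C2^n\varphi_\beta$.

*Bias term.* By (5.1), the summands with bandwidth below $h_0$ contribute at most $Ch_0^\beta/n$ in total. Consider a summand with bandwidth $h'$, where $h_0\le h'<\hat h$. Since $f_{1,h}=f_{0,h/2}$,
$$f_{0,h'}-f=(f_{i,h_0}-f)+(f_{0,h_0}-f_{i,h_0})+\sum_{h\in\mathcal H,\ h_0<h\le h'}(f_{0,h}-f_{1,h}).$$
No threshold is exceeded at a level $h<\hat h$. Thus at these levels
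$$|\theta_{j,h}|\le\min\{|\theta_{j,h}|,\hat\tau_{j,h}\}+|\xi_{j,h}|.$$
We use (5.10) for $h\le\ell h_0$, and the bound $\hat\tau_{j,h}\le C\sqrt\ell$ for larger $h$. On $\Omega$, the quantity $|f_{0,h'}-f|$ is then at most
$$b_\beta(K_i)Lh_0^\beta+\|K_i-K_0\|\,(x+|\xi_{i,h_0}|)\frac\varepsilon{\sqrt{h_0}}+C\sum_{h\in\mathcal H,\ h>h_0}\big(x+\sqrt\ell\,\mathbf 1(h>\ell h_0)+|\xi_{1,h}|\big)\frac\varepsilon{\sqrt h}.$$
This bound does not depend on $h'$. Minkowski's inequality completes the proof. □

**5.4. Proof of Theorems 2.1 and 2.3.** Given a function $\eta$, define for dyadic $h$
$$u_{i,h}=\min\{u\ge0:\ \operatorname{mes}\{|w_{i,h}|>u\}\le\eta(h)\},\qquad U_{i,h}=\{|w_{i,h}|>u_{i,h}\}.$$
These objects depend on $f$ but not on $\varepsilon$, and $\operatorname{mes}U_{i,h}\le\eta(h)$. The implication (5.8) says that
$$\text{either}\quad\sqrt h\,u_{i,h}/\varepsilon\le x,\qquad\text{or}\quad\hat\tau_{i,h}\le x\text{ on }\Omega. \tag{5.11}$$

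*Bounded payment.* Take $x$ and $\eta$ from Lemma 5.4(a), $i=1$ and $h_0\in[h_\beta,2h_\beta)$. By (5.11), condition (5.10) holds outside $\bigcup_{h\in\mathcal H}U_{1,h}$. This union has measure at most $e^{-c\sqrt\ell}$, and outside it $R(t)\le C2^n\varphi_\beta$.

This shows that $\hat f$ is adaptive in measure, with $\Lambda_\varepsilon=\ln\ell$. For $n=1$ it gives the second bound of Theorem 2.3. Since $\sum_j\eta(2^{-j})<\infty$, almost every $t$ belongs to only finitely many $U_{1,h}$. This gives the last claim of that theorem.

Condition (5.10) holds at every $t$ with $x=\tau(2\ell)$. Taking $h_0$ of order $(\varepsilon x)^{2/(2\beta+1)}$ gives the first bound. Theorem 2.3 is proved.

*Choice of the kernel.* We turn to the bounds of Theorem 2.1. There is nothing to prove for $A_0$. For the other types, $2^n=\lambda^{o(1)}$.

Fix $0<y<1-D(\lambda)$. Choose $c<1$ so close to $1$ that $y<1-D(c\lambda)$. Put
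$$x=\sqrt{c\lambda}+1,\qquad \bar h=(\varepsilon x/L)^{2/(2\beta+1)}.$$
Then $L\bar h^\beta=\varepsilon x/\sqrt{\bar h}=\rho(x^2)/v_\beta$.

Take $K$ from Lemma 5.1(a), supported in $[-A,A]$ with $A\ge1$. Let $h_0$ be the power of $2$ with $s=h_0/\bar h\in[A,2A)$. The kernel $sK(s\,\cdot)$ belongs to $\mathcal K$. Its norm is $\sqrt s\|K\|$, and its bias constant is $s^{-\beta}b_\beta(K)$.

For $s\in[A,2A]$ these kernels form a compact set in $L_2$. So there is $i_0$, independent of $\varepsilon$, such that each of them lies within $\gamma(2A)^{-\beta}$ of some $K_i$ with $1\le i\le i_0$. If $t$ satisfies (5.10) for this $i$, Lemma 5.5 gives
$$R(t)\le\frac{\rho(x^2)}{v_\beta}\big(v_\beta+4\gamma+CA^{-1/2}+o(1)\big).$$
The ratio $\rho(x^2)/\rho(\lambda)$ tends to $c^{\beta/(2\beta+1)}<1$. Choosing $\gamma$ small and then $A$ large, we conclude that
$$\text{(5.10) implies }t\notin\mathcal E_\varepsilon(\hat f,f). \tag{5.12}$$
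Note that $[h_0,\ell h_0]\subset[h_\beta,\ell^3h_\beta]$.

For $h\ge h_\beta$ we always have $\hat\tau_{j,h}^2\le(1+o(1))\lambda^*$. If $r>r^*$, we may take $c>r^*/r$. Then (5.10) holds at every point, and $\mathcal E_\varepsilon(\hat f,f)$ is empty.

*Measure.* Take $\eta(h)=h^y$. For a small $\gamma'>0$ put
$$V_{i,h}=\{|w_{i,h}|>u_{i,h}+h^{\beta+\gamma'}\}\subset U_{i,h}.$$
If $h\le\ell^3h_\beta$ and $t\notin V_{i,h}$, then $|\theta_{i,h}(t)|\le\sqrt h\,u_{i,h}/\varepsilon+1$. By Lemma 5.4(b), the alternative (5.11) holds with $\sqrt{c\lambda}$ in place of $x$. Together with (5.12), this yields
$$\mathcal E_\varepsilon(\hat f,f)\subset\bigcup_{i\le i_0}\ \bigcup_{h\in\mathcal H\cap[h_\beta,\ell^3h_\beta]}V_{i,h}. \tag{5.13}$$
The right side has measure at most $h_\beta^{y+o(1)}$, uniformly in $f$. Letting $y\uparrow1-D$ proves the first bound.

*Dimension.* By (5.2), the neighbourhood of $V_{i,h}$ of radius
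$$r_h=h\,\big(h^{\gamma'}/(\sqrt2L)\big)^{1/\alpha}$$
lies in $U_{i,h}$. Hence $V_{i,h}$ can be covered by at most $h^y/r_h$ arcs of length $2r_h$, centered at a maximal $r_h$-separated subset.

By (5.13), each point of $\mathcal E(\hat f,f)$ lies in $\bigcup_{i\le i_0}V_{i,h}$ for infinitely many dyadic $h$. The series $\sum_hh^yr_h^{\,d-1}$ converges when $d>1-y/(1+\gamma'/\alpha)$. So $\dim\mathcal E(\hat f,f)\le d$ for every such $d$. Letting $\gamma'\downarrow0$ and $y\uparrow1-D$ completes the proof of Theorem 2.1. □

**5.5. Proof of Theorem 2.2.** Fix $y>1-D(\lambda)$. We can choose $x=x_\varepsilon$ of one of the forms

- (A) $x^2=\kappa'\ln\ell$ with $0<\kappa'<\infty$,
- (B) $x^2=2r'\ln(1/h_\beta)$ with $0<r'<r^*$,

in such a way that $\limsup\lambda/x^2<1$ and $y>1-D(x^2)$. For type $A_\infty$ we use (B) with a small $r'$.

Take $L_0<L$ close to $L$, and put
$$h=(\varepsilon x/L_0)^{2/(2\beta+1)}=h_\beta^{1+o(1)},\qquad\sigma=\varepsilon/\sqrt h .$$
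Take $g$ from Lemma 5.1(b). Choose $c_0>0$ and $g_0$ close to $v_\beta$ such that $g\ge g_0$ and $g^{(m+1)}=0$ on $[-2c_0,2c_0]$. We have
$$g_0\sigma x=\frac{g_0}{v_\beta}\Big(\frac{L_0}L\Big)^{1/(2\beta+1)}\rho(x^2).$$
So these choices can be made in such a way that, for a fixed $\gamma\in(0,1/2)$,
$$g_0\sigma x\ge(1+4\gamma)\rho(\lambda). \tag{5.14}$$

For a large constant $B$, let $t_k=kBh$, $1\le k\le M=\lfloor1/(Bh)\rfloor$. Define on $\mathbb T$
$$u_\theta(t)=\sigma\sum_k\theta_k\,g\Big(\frac{t-t_k}h\Big),\qquad J_k=[t_k-c_0h,\ t_k+c_0h].$$
The bumps $\sigma g((\cdot-t_k)/h)$ have disjoint supports and norm $\varepsilon$.

We take $B$ so large that the gaps between the supports exceed $h(2\|g^{(m)}\|_\infty)^{1/\alpha}$. Since $\sigma x=L_0h^\beta$, we then have $[u_\theta]_\beta\le L_0$ whenever $\max|\theta_k|\le x$.

**Lemma 5.6.** *There are finitely supported probability measures $\pi_0$ on $[0,1]$ and $\pi_1$ on $[0,x]$, and numbers $\beta'=\beta'_\varepsilon\in[\beta_*,\beta^*]$, with the following properties.*

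*(i) $\eta:=\pi_1(\{x\})=h^{y+o(1)}$.*

*(ii) The squared Hellinger distance between $\pi_0*\mathcal N(0,1)$ and $\pi_1*\mathcal N(0,1)$ is $o(h)$.*

*(iii) $[u_\theta]_{\beta'}=O(1)$ if all $\theta_k$ lie in the support of $\pi_0$, which contains $0$.*

*(iv) $(\Lambda_\varepsilon\varphi_{\beta'}/\sigma)^p\le e^{-c_1^2x^2/2}$ for some constant $c_1>1$.*

*Proof.* Write $\Delta_a$ for the unit mass at $a$.

*Case (B).* Take $\pi_0=\Delta_0$, $\pi_1=(1-\eta)\Delta_0+\eta\Delta_x$, $\eta=h^y$ and $\beta'=\beta^*$. Properties (i) and (iii) are clear. The left side of (iv) is $h_\beta^{r^*+o(1)}$, and $r^*>r'$.

Put $Y=e^{x\xi-x^2/2}$. For $1\le s\le2$ and $a\ge-1$ we have $(\sqrt{1+a}-1)^2\le|a|^s$. So the squared Hellinger distance is at most
$$\eta^sE|Y-1|^s\le2\eta^se^{s(s-1)x^2/2}=h^{sy-s(s-1)r'+o(1)}.$$
Since $\min_{1\le s\le2}\{1/s+(s-1)r'\}=1-D(x^2)<y$, this is $o(h)$ for a suitable $s$.

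*Case (A).* By (5.9), we can choose $b>(2\beta+1)\kappa'/(2p)$ with $y>b/(2b+1)$. Put
$$\delta=\ell^{-b},\qquad d=\Big\lceil\frac{y\ln(1/h)}{b\ln\ell}\Big\rceil,\qquad\eta=\frac12\Big(\frac\delta{2ex}\Big)^d=h^{y+o(1)}.$$
Let $a_j=j\delta/d$ for $0\le j\le d$. Let $l_j$ be the Lagrange coefficients, so that $P(x)=\sum l_jP(a_j)$ for all polynomials $P$ of degree at most $d$. Then $\sum l_j=1$ and
$$\sum_j|l_j|\le\sum_j\frac{(xd/\delta)^d}{j!\,(d-j)!}\le\Big(\frac{2ex}\delta\Big)^d=\frac1{2\eta}.$$
With $m_0=1-\eta\sum l_j^+\ge1/2$, define
$$\pi_0=m_0\Delta_0+\eta\sum l_j^+\Delta_{a_j},\qquad\pi_1=m_0\Delta_0+\eta\sum l_j^-\Delta_{a_j}+\eta\Delta_x .$$
These are probability measures, and their moments agree up to order $d$. For $j>d$, their $j$-th moments differ by at most $\eta x^j+\delta^j/2\le2\eta(2ex)^j$.

The density of $\pi_0*\mathcal N(0,1)$ is at least half the standard normal density. Expanding in Hermite polynomials, we bound the $\chi^2$-divergence, and hence the squared Hellinger distance, by
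$$8\eta^2\sum_{j>d}\frac{(2ex)^{2j}}{j!}\le8\eta^2\,\frac{(2ex)^{2d}e^{(2ex)^2}}{d!}=h^{2y+y/b+o(1)}=o(h).$$

Define $\beta'$ by $h^{\beta'+1/2}=\varepsilon\delta$. Then $\beta'>\beta$ and $\beta'\to\beta$. Since $g$ is smooth, $[u_\theta]_{\beta'}=O(\sigma\delta h^{-\beta'})=O(1)$, which is (iii). Finally $\varphi_{\beta'}/\sigma=\delta^{1/(2\beta'+1)}$. So the left side of (iv) is $\ell^{-pb/(2\beta+1)+o(1)}$, and $pb/(2\beta+1)>\kappa'/2$. □

Call a point $t$ *bad for $f$* at noise level $\varepsilon$ if
$$P_f\big(|T_\varepsilon(t)-f(t)|\ge(1+3\gamma)\rho(\lambda)\big)\ge1-\gamma/2 .$$
This property is stable in the following sense:
$$t\text{ is bad for }f,\quad\|f_1-f\|_\infty\le\gamma\min\{\varepsilon,\rho(\lambda)\}\quad\Longrightarrow\quad R_\varepsilon(T,f_1,t)>\rho(\lambda). \tag{5.15}$$
Indeed, the total variation distance between $P_f$ and $P_{f_1}$ is at most $\gamma/2$. So the risk under $f_1$ is at least $(1-\gamma)(1+2\gamma)\rho(\lambda)$.

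Now fix $f_0\in C^\infty(\mathbb T)$ and a compact set $\Gamma\subset\mathbb T$, both independent of $\varepsilon$. Call $k$ *active* if $J_k$ meets $\Gamma$. Under the prior $\Pi_i$, $i=0,1$, the active $\theta_k$ are independent with law $\pi_i$, and the others are zero. Put
$$f_\theta=f_0+u_\theta,\qquad S_\theta=\bigcup_{k:\ \theta_k=x}J_k .$$

**Lemma 5.7.** $\ E_{\Pi_1}\operatorname{mes}\{t\in S_\theta:\ t\text{ is not bad for }f_\theta\}=o(\eta)$.

*Proof.* Write $P_\theta$ for $P_{f_\theta}$, and let
$$A_t=\{T_\varepsilon(t)-f_0(t)>(1+\|g\|_\infty)\sigma\}.$$
Let $\theta$ lie in the support of $\Pi_0$. By (iii), $f_\theta\in\Sigma(\beta',L')$, with $L'$ independent of $\varepsilon$ and $\theta$. On $A_t$, the error of $T_\varepsilon(t)$ exceeds $\sigma$. Adaptivity in measure, Markov's inequality and (iv) give
$$P_\theta(A_t)\le e^{-c_1^2x^2/2}$$
for all $t$ outside a set whose measure is $o(1)$, uniformly in $\theta$.

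Let $\theta^{(k)}$ be $\theta$ with its $k$-th coordinate replaced by $x$. Then $\|f_{\theta^{(k)}}-f_\theta\|\le\varepsilon x$. For the same $t$, Hölder's inequality with exponent $c_1$ gives
$$P_{\theta^{(k)}}(A_t)\le P_\theta(A_t)^{1-1/c_1}e^{(c_1-1)x^2/2}\le e^{-(c_1-1)^2x^2/2}\to0 .$$
Hence
$$\sum_{k\text{ active}}\int_{J_k}E_{\Pi_0}P_{\theta^{(k)}}(A_t)\,dt\to0 .$$

The coefficients of the data along the bumps are sufficient, and there are at most $1/h$ of them. By (ii), the mixtures $E_{\Pi_0}P_{\theta^{(k)}}$ and $E_{\Pi_1}P_{\theta^{(k)}}$ therefore differ by $o(1)$ in total variation, uniformly in $k$. So the last display also holds with $\Pi_1$. Multiplying by $\eta$, we get
$$E_{\Pi_1}\int_{S_\theta}P_\theta(A_t)\,dt=o(\eta).$$

Let $t\in S_\theta$. Outside $A_t$, by (5.14) and since $x\to\infty$,
$$f_\theta(t)-T_\varepsilon(t)\ge g_0\sigma x-(1+\|g\|_\infty)\sigma\ge(1+3\gamma)\rho(\lambda).$$
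Thus $P_\theta(A_t)>\gamma/2$ if $t$ is not bad. The lemma follows. □

*Measure.* Take $f_0=0$ and $\Gamma=\mathbb T$. Then $E_{\Pi_1}\operatorname{mes}S_\theta\sim2c_0\eta/B$. By Lemma 5.7, some $f_\theta\in\Sigma(\beta,L)$ has a bad set of measure at least $c_0\eta/B=h_\beta^{y+o(1)}$. By (5.15), this set lies in $\mathcal E_\varepsilon(T,f_\theta)$. Letting $y\downarrow1-D$ proves the first bound.

*Dimension.* We may assume $D>0$. Fix $0<s<D$ and take $y\in(1-D,1-s)$. For a measure $\mu$ on $\mathbb T$, put
$$I(\mu)=\iint\operatorname{dist}(t,t')^{-s}\,\mu(dt)\,\mu(dt').$$
We construct functions $f_j\in C^\infty(\mathbb T)$, decreasing compact sets $\Gamma_j$ of positive measure, and noise levels $\varepsilon_j\downarrow0$. Let $\mu_j$ be the uniform probability measure on $\Gamma_j$. We start from $f_0=0$ and $\Gamma_0=\mathbb T$, and require:

1. $[f_j]_\beta<L$, and $f_j^{(m+1)}=0$ in a neighbourhood of $\Gamma_j$.
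2. For $j\ge1$, every point of $\Gamma_j$ is bad for $f_j$ at level $\varepsilon_j$.
3. $I(\mu_{j+1})\le(1+2^{-j})I(\mu_j)$.
4. $\|f_{j+1}-f_j\|_\infty\le2^{-j}\gamma\min\{\varepsilon_i,\rho_i\}$ for $1\le i\le j$, where $\rho_i$ is $\rho(\lambda)$ at level $\varepsilon_i$.

Suppose that $f_j$ and $\Gamma_j$ are given. Use them as the background function and the set $\Gamma$ in Lemma 5.7, and let $\varepsilon\to0$.

First we check the Hölder constant. Let $f_j^{(m+1)}$ vanish within distance $2r_0$ of $\Gamma_j$. For small $\varepsilon$, the support of $u_\theta$ lies within distance $r_0$ of $\Gamma_j$. If $|t-t'|\le r_0$, then at least one of $f_j^{(m)}$ and $u_\theta^{(m)}$ takes the same value at $t$ and $t'$. If $|t-t'|>r_0$, we use $\|u_\theta^{(m)}\|_\infty=O(h^\alpha)$. Therefore
$$[f_j+u_\theta]_\beta\le\max\{[f_j]_\beta+o(1),\,L_0\}<L .$$

Next put $J=\bigcup_{k\le M}J_k$. The indicator of $J$ converges to the constant $2c_0/B$ in the weak-* topology of $L_\infty(\mathbb T)$. Likewise, the indicator of $J\times J$ converges to $(2c_0/B)^2$. Consider under $\Pi_1$ the random measure
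$$\mu_\theta=\frac{\mu_j(\,\cdot\cap S_\theta)}{\eta\,\mu_j(J)}.$$
The measure $\mu_j$ has a bounded density. So the total mass of $\mu_\theta$ has mean $1$ and variance $O(h/\eta)\to0$. By Lemma 5.7, the $\mu_\theta$-mass of the bad points tends to $1$ in probability.

In $E\,I(\mu_\theta)$, the pairs of points from different arcs $J_k$ contribute at most
$$\mu_j(J)^{-2}\iint_{J\times J}\operatorname{dist}(t,t')^{-s}\,\mu_j(dt)\,\mu_j(dt')\to I(\mu_j).$$
The pairs from the same arc contribute $O(\eta^{-1}Mh^{2-s})=h^{1-s-y+o(1)}\to0$. By Markov's inequality, the probability that
$$I(\mu_\theta)\le(1+2^{-j-1})I(\mu_j)$$
stays bounded away from zero.

Hence, for every sufficiently small $\varepsilon=\varepsilon_{j+1}$, there is a $\theta$ that satisfies this inequality and for which the bad points have $\mu_\theta$-mass as close to $1$ as we wish. Put $f_{j+1}=f_j+u_\theta$. Let $\Gamma_{j+1}\subset\Gamma_j\cap S_\theta$ be a compact set of bad points that carries nearly all this mass.

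Requirements 2 and 3 then hold. Requirement 1 holds because $g^{(m+1)}=0$ on $[-2c_0,2c_0]$. Requirement 4 holds for small $\varepsilon_{j+1}$, since $\|u_\theta\|_\infty\to0$.

The functions $f_j$ converge uniformly to some $f\in\Sigma(\beta,L)$. By requirements 2 and 4 and by (5.15), $\Gamma_j\subset\mathcal E_{\varepsilon_j}(T,f)$ for all $j\ge1$. Thus $\bigcap_j\Gamma_j\subset\mathcal E(T,f)$.

Any weak limit point $\mu$ of the $\mu_j$ is a probability measure on $\bigcap_j\Gamma_j$. By requirement 3 and lower semicontinuity, $I(\mu)<\infty$. A set that carries a probability measure of finite $s$-energy has Hausdorff dimension at least $s$ (Falconer, 2003, Theorem 4.13). Since $s<D$ was arbitrary, Theorem 2.2 is proved. □
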